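\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\T{\mathfrak{T}}
\def\X{\mathfrak{X}}
\def\R{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\hf}{\tfrac12}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotonicity of the jumps of the quantum relative entropy with a recovery term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local discontinuity jumps of the quantum relative entropy are known not to increase under quantum channels. It is shown that, for converging sequences with finite relative entropy (the limit included), this remains true after adding to the output relative entropy the relative entropy between the input and its reconstruction by the universal recovery map. The coefficient $1$ of this term is optimal. For an arbitrary mixture of rotated Petz maps we find the exact threshold for the multiples of the recovery term that can be subtracted from the relative entropy disturbance without destroying its lower semicontinuity.
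\end{abstract}

\section{Introduction}

The quantum relative entropy $D(\rho\|\sigma)$ measures the distinguishability of two quantum states, and many characteristics of quantum systems and channels are expressed through it \cite{OP}. It cannot be increased by a quantum operation $\Phi$ \cite{L-2}, so the \emph{disturbance}
$$
\Delta(\rho,\sigma,\Phi)\doteq D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma))
$$
is nonnegative.

The relative entropy is lower semicontinuous, but not continuous. For a sequence $\{a_n\}_{n\geq0}$ with finite $a_0$ put
$$
\djn(\{a_n\})\doteq\limsup_{n\to\infty}a_n-a_0 .
$$
Extending his theorem on preservation of local continuity \cite{Sh-0}, Shirokov proved in \cite{Sh-1} that
\begin{equation}\label{old}
\djn(\{D(\Phi(\rho_n)\|\Phi(\sigma_n))\})\leq\djn(\{D(\rho_n\|\sigma_n)\})
\end{equation}
whenever $\rho_n\to\rho_0$, $\sigma_n\to\sigma_0$ and $D(\rho_0\|\sigma_0)<+\infty$. He then showed that $\Delta$ is lower semicontinuous in all three arguments \cite[Theorem 1]{Sh-2}. This gives (\ref{old}) also for strongly converging sequences of operations.

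These results do not say how much of a jump is lost. For the \emph{values} of the relative entropy the corresponding question is answered in terms of recovery maps. In the classical case
\begin{equation}\label{false}
D(\Phi(\rho)\|\Phi(\sigma))+D(\rho\|R\circ\Phi(\rho))\leq D(\rho\|\sigma),
\end{equation}
where $R$ is the Bayes inverse of the channel $\Phi$ with respect to $\sigma$. The quantum counterparts of $R$ are the Petz map \cite{Petz}, its rotated versions $R^t_{\sigma,\Phi}$, $t\in\R$ \cite{Wilde}, and their mixtures $R^\mu_{\sigma,\Phi}=\int R^t_{\sigma,\Phi}\,\mu(dt)$. The numerical counterexample \cite{FF} to a conjecture from \cite{LW} shows that none of them satisfies (\ref{false}) in general. For the \emph{universal recovery map} $R^\beta_{\sigma,\Phi}$, which corresponds to the probability measure
\begin{equation}\label{beta}
\beta(dt)=\frac{\pi\,dt}{2\cosh^2\pi t},
\end{equation}
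the inequality holds if its second term is weakened to the negative logarithm of the fidelity \cite{JRSWW} or to the measured relative entropy \cite{SBT} (see \cite{Hol} for a von Neumann algebra version). For faithful states in finite dimensions the gap in the latter inequality was recently computed by Yang \cite{Yang}.

We will show that for \emph{jumps} no weakening is needed:
\begin{equation}\label{new}
\djn\big(\{D(\Phi(\rho_n)\|\Phi(\sigma_n))+D(\rho_n\|R^\beta_{\sigma_n,\Phi}\circ\Phi(\rho_n))\}\big)
\leq\djn(\{D(\rho_n\|\sigma_n)\})
\end{equation}
for any channel $\Phi$ and any converging sequences such that $D(\rho_n\|\sigma_n)<+\infty$ for all $n\geq0$. The channel may be replaced by a strongly converging sequence of operations, if the recovery maps are built from their trace preserving extensions. The new term is finite and lower semicontinuous, so (\ref{new}) strengthens (\ref{old}).\footnote{If $D(\rho_n\|\sigma_n)=+\infty$ for infinitely many $n$, then (\ref{old}) is trivial.}

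Inequality (\ref{new}) comes from a strengthening of the result of \cite{Sh-2}. For a Borel probability measure $\mu$ on $\R$ let $p_\mu$ be the density with respect to $\beta$ of the absolutely continuous part of $\mu$, and let
\begin{equation}\label{kappa}
\kappa(\mu)\doteq\beta(\{t\in\R: p_\mu(t)>0\}).
\end{equation}
We prove that the function
$$
(\rho,\sigma,\Phi)\mapsto\Delta(\rho,\sigma,\Phi)-c\,D(\rho\|R^\mu_{\sigma,\Phi}\circ\Phi(\rho))
$$
is lower semicontinuous on the set where $D(\rho\|\sigma)<+\infty$ if $0<c<\kappa(\mu)$ (Theorem \ref{main}), and that in infinite dimensions this fails for each $c>\kappa(\mu)$ (Theorem \ref{sharp}). The analogue of (\ref{new}) for $R^\mu$ holds with the coefficient $\kappa(\mu)$ in front of the new term. We show that this coefficient is the best one if $\kappa(\mu)=1$, or if $\mu$ has compact support and $\kappa(\mu)=\beta(\supp\mu)$. Thus the best coefficient is $1$ for any measure with an everywhere positive density, $\tanh\pi T$ for the uniform distribution on $[-T,T]$, and $0$ for the Petz map itself.

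The proof uses complex interpolation in a strip, as in \cite{Wilde,JRSWW,SBT}. The closest argument is that of \cite{Yang}, which contains, for faithful matrices and $g(z)=z$, the function of Lemma \ref{func} and the Poisson formula for its boundary derivative. We realize the jump of the recovery term by test operators which become invisible in the limit, and then apply lower semicontinuity of the boundary derivative. Theorems \ref{main} and \ref{sharp} do not rely on \cite{Sh-0,Sh-1,Sh-2}.

\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. We write $\T(\H)$ for the trace class operators on $\H$, $\T_+(\H)$ for its positive cone, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. Convergence in $\T(\H)$ refers to the trace norm. The positive part of a Hermitian operator $X$ is $X_+$. Complex powers of $\varrho\in\T_+(\H)$ are taken on its support $\supp\varrho$ and vanish on its kernel.

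A \emph{quantum operation} is a completely positive trace-non-increasing linear map $\Phi:\T(\H_A)\to\T(\H_B)$. It is a \emph{channel} if it preserves the trace. Operations $\Phi_n$ converge \emph{strongly} to $\Phi_0$ if $\Phi_n(\varrho)\to\Phi_0(\varrho)$ for all $\varrho$. We abbreviate $\hat\rho=\Phi(\rho)$, $\hat\sigma_n=\Phi_n(\sigma_n)$, and so on. The dual map satisfies the Schwarz inequality, which we use in the forms
\begin{equation}\label{schwarz}
\Phi^*(X)\Phi^*(X)^*\leq\Phi^*(XX^*),\qquad
\|\Phi^*(X)\rho^{1/2}\|_2\leq\|X\hat\rho^{1/2}\|_2 .
\end{equation}

We need two elementary facts.
\begin{itemize}
\item[(F1)] If contractions $A_n$ converge strongly to $A_0$ on a closed subspace containing the range of a Hilbert--Schmidt operator $B_0$, and $\|B_n-B_0\|_2\to0$, then $\|A_nB_n-A_0B_0\|_2\to0$.
\item[(F2)] If $\varrho_n\to\varrho_0$ in $\T_+(\H)$ and $t\in\R$, then $\varrho_n^{it}\to\varrho_0^{it}$ strongly on $\supp\varrho_0$ and $\|\varrho_n^{1/2+it}-\varrho_0^{1/2+it}\|_2\to0$.
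\end{itemize}
The first follows by dominated convergence in an orthonormal basis. For the second, note that $\|\varrho_n^{it}\varrho_0-\varrho_n^{1+it}\|\leq\|\varrho_0-\varrho_n\|$ and that $\|\varrho_n^{1+it}-\varrho_0^{1+it}\|\to0$ by continuous functional calculus. This gives the strong convergence. The rest follows from (F1) and the Powers--St{\o}rmer inequality $\|\varrho_n^{1/2}-\varrho_0^{1/2}\|_2^2\leq\|\varrho_n-\varrho_0\|_1$.

\subsection{Lindblad's extension and Frenkel's formula}

Let $\rho=\sum_j\lambda_j|\varphi_j\rangle\langle\varphi_j|$ and $\sigma=\sum_k\nu_k|\chi_k\rangle\langle\chi_k|$ be spectral decompositions of operators in $\T_+(\H)$, with $\lambda_j,\nu_k>0$. Lindblad's extension of the relative entropy \cite{L-1} is
\begin{equation}\label{D-def}
D(\rho\|\sigma)=\sum_{j,k}\lambda_j|\langle\varphi_j|\chi_k\rangle|^2\ln\frac{\lambda_j}{\nu_k}+\Tr\sigma-\Tr\rho
\end{equation}
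if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. Since $\lambda\ln(\nu/\lambda)\leq\nu$, the negative terms of the series are summable. So it converges absolutely if $D(\rho\|\sigma)<+\infty$. The function $D$ is nonnegative, lower semicontinuous, homogeneous of degree one and additive over direct sums.

Frenkel's formula \cite{Fr}, written in the form of \cite{HT} with a logarithmic variable, states that
\begin{equation}\label{frenkel}
D(\rho\|\sigma)=\int_0^\infty\Tr(\rho-e^u\sigma)_+\,du+\int_0^\infty e^{-u}\Tr(\sigma-e^u\rho)_+\,du
\end{equation}
for positive semidefinite matrices. It extends to $\T_+(\H)$ by compression with finite rank projectors increasing to $I$. Indeed, the left side converges by \cite[Lemma 4]{L-1}, and the integrands increase to their limits.

Denote by $D_r(\rho\|\sigma)$ the right side of (\ref{frenkel}) with the first integral restricted to $[0,r]$. Then $D_r\leq D$, and $D_r$ is continuous on $\T_+(\H)\times\T_+(\H)$ by dominated convergence.

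\subsection{Rotated Petz maps}

Let $\Phi$ be a channel, $\sigma\in\T_+(\H_A)$ and $z=\hf+it$. Let $Q_m$ be the spectral projector of $\hat\sigma$ for $[1/m,+\infty)$. On operators $\varrho=Q_m\varrho Q_m$ the map
$$
R^t_{\sigma,\Phi}(\varrho)=\sigma^{z}\Phi^*(\hat\sigma^{-z}\varrho\,\hat\sigma^{-\bar z})\sigma^{\bar z}
$$
is completely positive and trace preserving. Hence it extends by continuity to a channel from $\T(\supp\hat\sigma)$ to $\T(\H_A)$. This channel is strongly continuous in $t$, since $R^t_{\sigma,\Phi}(\varrho)=\sigma^{it}R^0_{\sigma,\Phi}(\hat\sigma^{-it}\varrho\,\hat\sigma^{it})\sigma^{-it}$. For any bounded operator $X$ on $\H_B$ we have
\begin{equation}\label{petz}
R^t_{\sigma,\Phi}(\hat\sigma^{z}X\hat\sigma^{\bar z})=\sigma^{z}\Phi^*(X)\sigma^{\bar z}.
\end{equation}
This is clear for $Q_mXQ_m$ in place of $X$, and one passes to the limit using (\ref{schwarz}) and $\|(I-Q_m)\hat\sigma^{1/2}\|_2\to0$.

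Any operation $\Phi$ has the trace preserving extension
$$
\widetilde\Phi(\varrho)=\Phi(\varrho)\oplus\big(\Tr\varrho-\Tr\Phi(\varrho)\big)
$$
with output space $\H_B\oplus\mathbb{C}$. Let $\X$ be the set of triples $\xi=(\rho,\sigma,\Phi)$, where $\Phi$ is an operation and $\rho,\sigma\in\T_+(\H_A)$ satisfy $D(\rho\|\sigma)<+\infty$. We give $\X$ the metrizable topology of trace norm convergence of $\rho,\sigma$ and strong convergence of $\Phi$.

\begin{definition}
Let $\xi=(\rho,\sigma,\Phi)\in\X$ and let $\mu$ be a Borel probability measure on $\R$. The \emph{recovered operators} and the \emph{recovery term} are
$$
\tau^t(\xi)=R^t_{\sigma,\widetilde\Phi}(\widetilde\Phi(\rho)),\qquad
\tau^\mu(\xi)=\int\tau^t(\xi)\,\mu(dt),\qquad
\Gamma_\mu(\xi)=D(\rho\|\tau^\mu(\xi)).
$$
\end{definition}

The recovered operators have trace $\Tr\rho$. If $\Phi$ is a channel, then $\tau^\mu(\xi)=R^\mu_{\sigma,\Phi}\circ\Phi(\rho)$.

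\begin{lemma}\label{cont}
The map $\xi\mapsto\tau^\mu(\xi)$ is continuous on $\X$. Hence $\Gamma_\mu$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Let $\xi_n=(\rho_n,\sigma_n,\Phi_n)\to\xi_0$. Passing to $\widetilde\Phi_n$, we may assume that all $\Phi_n$ are channels. Fix $z=\hf+it$ and $\varepsilon>0$. Since $\supp\hat\rho_0\subseteq\supp\hat\sigma_0$, there is a bounded operator $X$ such that $\|\hat\rho_n-\hat\sigma_n^zX\hat\sigma_n^{\bar z}\|_1<\varepsilon$ for $n=0$. By (F2) the same holds for all large $n$. For $n=0$ and for these $n$, (\ref{petz}) gives
$$
\|\tau^t(\xi_n)-\sigma_n^z\Phi_n^*(X)\sigma_n^{\bar z}\|_1<\varepsilon .
$$
The operators $\Phi_n^*(X)$ are uniformly bounded and converge weakly to $\Phi_0^*(X)$. Using (F2) and approximating $\sigma_0^z$ in the Hilbert--Schmidt norm by finite rank operators, we see that $\sigma_n^z\Phi_n^*(X)\sigma_n^{\bar z}\to\sigma_0^z\Phi_0^*(X)\sigma_0^{\bar z}$ in the trace norm. Thus $\tau^t(\xi_n)\to\tau^t(\xi_0)$ for each $t$, and dominated convergence completes the proof.
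\end{proof}

\subsection{Boundary derivatives in a strip}

Let $S=\{z\in\mathbb{C}:0<\re z<\hf\}$. A bounded analytic function $F$ on $S$ has nontangential boundary values almost everywhere and is their Poisson integral. Moreover, $\ln|F|$ does not exceed the Poisson integral of its boundary values \cite{Gar}. At a real point $x\in S$ the Poisson formula reads \cite{Wid}
$$
F(x)=\int K_0(x,t)F(it)\,dt+\int K_1(x,t)F(\hf+it)\,dt,
$$
where the kernels
$$
K_0(x,t)=\frac{\sin2\pi x}{2(\sinh^2\pi t+\sin^2\pi x)},\qquad
K_1(x,t)=\frac{\sin2\pi x}{2(\cosh^2\pi t-\sin^2\pi x)}
$$
have integrals $1-2x$ and $2x$.

Let $\F$ be the class of bounded analytic functions $f$ on $S$ that are continuous on $S\cup i\R$ and satisfy
$$
|f(it)|\leq f(0)\quad(t\in\R),\qquad f(it)=f(0)-it\,d(f)+o(t)\quad(t\to0)
$$
with a real number $d(f)$. Put $N(f)=\int|f(\hf+it)|\,\beta(dt)$. The next lemma is a variant of the lower semicontinuity of the angular derivative in the Julia--Carath\'eodory theory. The functions in it need not be bounded uniformly in $n$.

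\begin{lemma}\label{strip}
{\rm A)} If $f\in\F$, then $d(f)\geq-2N(f)$.

{\rm B)} If $\{f_n\}_{n\geq0}\subset\F$, $\sup_nN(f_n)<+\infty$ and $f_n(it)\to f_0(it)$ for all $t\in\R$, then
$\liminf_n d(f_n)\geq d(f_0)$.
\end{lemma}

\begin{proof}
Let $f\in\F$ and $h(z)=(f(0)-f(z))/z$. The function $h$ is bounded on $i\R\setminus\{0\}$, and $h(z)=O(1/|z|)$ in $S$. Apply the maximum principle to $h(z)\exp(-\varepsilon z^{-1/2})$ in the half-disc $S\cap\{|z|<1/4\}$ and let $\varepsilon\downarrow0$. This shows that $h$ is bounded in $S$. Since $h(it)\to d(f)$ as $t\to0$, the Poisson formula gives $h(x)\to d(f)$ as $x\downarrow0$.

Put $u=f(0)-\re f$ and $q_f(x)=2\pi u(x)/\sin2\pi x$. Then $q_f(x)\to d(f)$ as $x\downarrow0$. By the Poisson formula,
$$
q_f(x)=\int\frac{\pi u(it)\,dt}{\sinh^2\pi t+\sin^2\pi x}+2\int u(\hf+it)\,\beta(dt)+e_f(x),
$$
where $|e_f(x)|\leq2(f(0)+N(f))\tan^2\pi x$. As $u(it)\geq0$, the first integral is nonnegative and increases when $x\downarrow0$. This proves A and the inequality
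\begin{equation}\label{julia}
d(f)\geq q_f(x)-2(f(0)+N(f))\tan^2\pi x,\qquad0<x<\hf .
\end{equation}

To prove B, fix $x$ and put $F_n=f_n-f_0$. The bound for $\ln|F_n(x)|$ and Jensen's inequality give
$$
|F_n(x)|\leq\left[\int\frac{K_0(x,t)}{1-2x}|F_n(it)|\,dt\right]^{1-2x}
\left[\int\frac{K_1(x,t)}{2x}|F_n(\hf+it)|\,dt\right]^{2x}.
$$
The first factor tends to zero by dominated convergence, since $|f_n(it)|\leq f_n(0)\to f_0(0)$. The second is bounded, since $K_1(x,t)\,dt$ is dominated by a multiple of $\beta$. Hence $q_{f_n}(x)\to q_{f_0}(x)$. By (\ref{julia}), $\liminf_nd(f_n)\geq q_{f_0}(x)-C\tan^2\pi x$ with $C$ independent of $x$. It remains to let $x\downarrow0$.
\end{proof}

\section{The main result}

Recall that $\kappa(\mu)$ is defined in (\ref{kappa}) and that $\kappa(\beta)=1$.

\begin{theorem}\label{main}
Let $\mu$ be a Borel probability measure on $\R$ with $\kappa(\mu)>0$.

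{\rm A)} The function $\Gamma_\mu$ is finite on $\X$, and $\Delta-c\,\Gamma_\mu$ is lower semicontinuous on $\X$ for any $c\in(0,\kappa(\mu))$.

{\rm B)} Let $\rho_n\to\rho_0$ and $\sigma_n\to\sigma_0$ in $\T_+(\H_A)$, with $D(\rho_n\|\sigma_n)<+\infty$ for all $n\geq0$. Let quantum operations $\Phi_n$ converge strongly to $\Phi_0$. Then
\begin{equation}\label{jump}
\djn\big(\{D(\Phi_n(\rho_n)\|\Phi_n(\sigma_n))+\kappa(\mu)\,\Gamma_\mu(\rho_n,\sigma_n,\Phi_n)\}\big)
\leq\djn(\{D(\rho_n\|\sigma_n)\}).
\end{equation}
\end{theorem}

\begin{proof}
A) We begin with triples in which $\Phi$ is a channel. Choose $C$ so large that the set $E=\{t:p_\mu(t)\geq1/C\}$ satisfies $\beta(E)>c$, and put $a=c/\beta(E)\in(0,1)$. The restriction of $\beta$ to $E$ does not exceed $C\mu$.

Let $\xi=(\rho,\sigma,\Phi)$ and $\tau=\tau^\mu(\xi)$. Lemma \ref{func} below assigns to $\xi$, $E$ and a bounded operator $\omega\geq I$ a function $f\in\F$ such that
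\begin{equation}\label{two}
\begin{gathered}
d(f)=\Delta(\xi)-\beta(E)\Tr\rho\ln\omega,\\
N(f)^2\leq\Tr\rho\,\big(\Tr\rho+C\Tr\tau(\omega-I)\big).
\end{gathered}
\end{equation}
The second relation is obtained by integrating (\ref{f-right}) with respect to $\beta$.

First we prove finiteness. Take $\omega$ from Lemma \ref{test} below, with $r=0$ and arbitrary $s$. By (\ref{two}) and Lemma \ref{strip}A,
$$
c\int_0^s\Tr(\rho-e^u\tau)_+\,du\leq\beta(E)\Tr\rho\ln\omega\leq\Delta(\xi)+2\sqrt{1+C\delta_0}\,\Tr\rho .
$$
The second integral in Frenkel's formula for $D(\rho\|\tau)$ is at most $\Tr\tau=\Tr\rho$. Letting $s\to\infty$ we get
\begin{equation}\label{finite}
c\,\Gamma_\mu(\xi)\leq\Delta(\xi)+M\Tr\rho,
\end{equation}
where $M$ depends only on $c$ and $\mu$.

Now let $\xi_n=(\rho_n,\sigma_n,\Phi_n)\to\xi_0$. Write $\tau_n=\tau^\mu(\xi_n)$, $\Gamma_n=\Gamma_\mu(\xi_n)$ and $\Delta_n=\Delta(\xi_n)$. By Lemma \ref{cont}, $\tau_n\to\tau_0$. Since each $D_r$ is continuous, there are integers $r_n$ tending to infinity so slowly that
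$$
D_{r_n}(\rho_n\|\tau_n)\leq D_{r_n}(\rho_0\|\tau_0)+o(1)\leq\Gamma_0+o(1).
$$
As $\Gamma_n$ is finite, (\ref{frenkel}) provides integers $s_n>r_n$ with
$$
\int_{r_n}^{s_n}\Tr(\rho_n-e^u\tau_n)_+\,du\geq\Gamma_n-\Gamma_0-o(1).
$$
So Lemma \ref{test} gives bounded operators $\omega_n\geq I$, $n\geq1$, such that
\begin{equation}\label{tests}
\Tr\tau_n(\omega_n-I)\to0,\qquad\Tr\rho_n\ln\omega_n\geq a(\Gamma_n-\Gamma_0)-o(1).
\end{equation}
Put $\omega_0=I$. Let $f_n\in\F$, $n\geq0$, correspond to $\xi_n$, $E$ and $\omega_n$. By (\ref{two}) and (\ref{tests}) the numbers $N(f_n)$ are bounded. We claim that $f_n(it)\to f_0(it)$ for each $t\in\R$.

For $y\geq1$ and real $s$ we have $|y^{is}-1|^2\leq2|s|\ln y\leq2|s|(y-1)$. Hence
$$
\|(\omega_n^{is}-I)\tau_n^{1/2}\|_2^2\leq2|s|\Tr\tau_n(\omega_n-I)\to0 .
$$
Since $\|\tau_n^{1/2}-\tau_0^{1/2}\|_2\to0$, it follows that $\omega_n^{is}\to I$ strongly on $\supp\tau_0$. This subspace contains $\supp\rho_0$, because $\Gamma_0<+\infty$.

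By (\ref{f-left}), $f_n(it)=\Tr A_n^*\Phi_n^*(X_n)\rho_n^{1/2}$, where
$$
A_n=\sigma_n^{-it}\omega_n^{-g(it)}\rho_n^{1/2+it},\qquad X_n=\hat\sigma_n^{-it}\hat\rho_n^{it},
$$
and the purely imaginary number $g(it)$ does not depend on $n$. Using (F2), the inclusions $\supp\rho_0\subseteq\supp\tau_0$ and $\supp\rho_0\subseteq\supp\sigma_0$, and applying (F1) twice, we get $\|A_n-A_0\|_2\to0$. Similarly, $X_n\hat\rho_n^{1/2}=\hat\sigma_n^{-it}\hat\rho_n^{1/2+it}$ tends to $X_0\hat\rho_0^{1/2}$ in the Hilbert--Schmidt norm. So, by (\ref{schwarz}),
$$
\|\Phi_n^*(X_n-X_0)\rho_n^{1/2}\|_2\leq\|(X_n-X_0)\hat\rho_n^{1/2}\|_2\to0 .
$$
Therefore $f_n(it)=\Tr X_0\Phi_n(\rho_0^{1/2}A_0^*)+o(1)$, which tends to $f_0(it)$ by the strong convergence of $\Phi_n$. The claim is proved.

Lemma \ref{strip}B and (\ref{two}) now give
$$
\liminf_{n\to\infty}\big(\Delta_n-\beta(E)\Tr\rho_n\ln\omega_n\big)\geq\Delta_0 .
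$$
By (\ref{tests}) and the equality $a\beta(E)=c$ this implies the required relation
\begin{equation}\label{lsc}
\liminf_{n\to\infty}(\Delta_n-c\,\Gamma_n)\geq\Delta_0-c\,\Gamma_0 .
\end{equation}

Let now $\Phi$ be an arbitrary operation. The map $\Phi\mapsto\widetilde\Phi$ is strongly continuous and does not change $\Gamma_\mu$. By additivity over direct sums,
$$
\Delta(\rho,\sigma,\Phi)=\Delta(\rho,\sigma,\widetilde\Phi)+D(\Tr\rho-\Tr\hat\rho\,\|\Tr\sigma-\Tr\hat\sigma).
$$
The last term is the relative entropy on a one-dimensional space. It is nonnegative and lower semicontinuous on $\X$. So (\ref{finite}) and (\ref{lsc}) hold on all of $\X$.

\smallskip
B) We may assume that the right side of (\ref{jump}) is finite. Then the numbers $\Delta_n$ are bounded, and so are the numbers $\Gamma_n$ by (\ref{finite}). For $0<c<\kappa(\mu)$ we have
$$
D(\hat\rho_n\|\hat\sigma_n)+c\,\Gamma_n=D(\rho_n\|\sigma_n)-(\Delta_n-c\,\Gamma_n),\qquad n\geq0 .
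$$
By (\ref{lsc}) this gives (\ref{jump}) with $c$ in place of $\kappa(\mu)$. The boundedness of $\Gamma_n$ allows us to let $c\uparrow\kappa(\mu)$.
\end{proof}

\begin{remark}
Suppose that in Theorem \ref{main}B the input and the output relative entropies have finite limits. Then (\ref{jump}) with $\mu=\beta$ becomes
$$
\djn(\{\Gamma_\beta(\rho_n,\sigma_n,\Phi_n)\})\leq\djn(\{D(\rho_n\|\sigma_n)\})-\djn(\{D(\hat\rho_n\|\hat\sigma_n)\}).
$$
So a jump can be preserved only if the recovery term is continuous along the sequence.
\end{remark}

\begin{remark}
Theorem 1 in \cite{Sh-2} states that $\Delta$ is lower semicontinuous on the larger set of triples with $D(\hat\rho\|\hat\sigma)<+\infty$. Theorem \ref{main}A extends to this set if $\Delta-c\,\Gamma_\mu$ is defined as $+\infty$ outside $\X$. Indeed, (\ref{finite}) applied with $c'\in(c,\kappa(\mu))$ gives $\Delta-c\,\Gamma_\mu\geq(1-c/c')\Delta-M\Tr\rho$, and by the cited theorem the right side tends to $+\infty$ at each of the added points.
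\end{remark}

\begin{lemma}\label{test}
For any $a\in(0,1)$ there is a sequence of positive numbers $\{\delta_r\}_{r\geq0}$ tending to zero with the following property. For any $\rho,\tau\in\T_+(\H)$ and any integers $0\leq r<s$ there is a bounded operator $\omega\geq I$ such that
$$
\Tr\tau(\omega-I)\leq\delta_r\Tr\rho,\qquad\Tr\rho\ln\omega\geq a\int_r^s\Tr(\rho-e^u\tau)_+\,du .
$$
\end{lemma}

\begin{proof}
Let $P_j$ be the projector onto the support of $(\rho-e^j\tau)_+$. Then
\begin{equation}\label{NP}
\Tr\tau P_j\leq e^{-j}\Tr\rho,\qquad
\Tr\rho P_j\geq\Tr(\rho-e^j\tau)_+\geq\int_j^{j+1}\Tr(\rho-e^u\tau)_+\,du .
\end{equation}
Put
$$
b=\sqrt a,\qquad\alpha_j=\frac{b}{1-b}\,e^{b(j+1)},\qquad A=\sum_{j=r}^{s-1}\alpha_jP_j,\qquad\omega=I+A .
$$
The first assertion holds with $\delta_r=\sum_{j\geq r}\alpha_je^{-j}$.

The projectors $P_j$ need not commute, but the function $x\mapsto x/(y+x)$ is operator monotone for $y>0$. So, for $r\leq j<s$ and $y\in[e^{bj},e^{b(j+1)}]$,
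$$
A(y+A)^{-1}\geq\frac{\alpha_j}{y+\alpha_j}P_j\geq bP_j .
$$
It follows that
$$
\ln\omega=\int_1^\infty A(y+A)^{-1}\frac{dy}{y}\geq b^2\sum_{j=r}^{s-1}P_j .
$$
Together with (\ref{NP}) this proves the second assertion.
\end{proof}

With a Borel set $E\subseteq\R$ we associate the harmonic function
$$
v(x+it)=\frac12\int_EK_1(x,s-t)\,ds
$$
on $S$. It satisfies $0\leq v(x+it)\leq x$, so it extends by odd reflection to a harmonic function on $\{|\re z|<\hf\}$. Let $g$ be the analytic function on this strip with $\re g=v$ and $g(0)=0$. Then
\begin{equation}\label{g}
\re g(it)=0,\qquad g'(0)=\beta(E),\qquad\lim_{x\uparrow1/2}\re g(x+it)=\hf1_E(t)\quad\text{for a.e. }t,
\end{equation}
where $1_E$ is the indicator function of $E$. The second relation holds because $K_1(x,s)/x\to\pi/\cosh^2\pi s$ as $x\downarrow0$. If $E=\R$, then $g(z)=z$.

\begin{lemma}\label{func}
Let $\xi=(\rho,\sigma,\Phi)\in\X$, where $\Phi$ is a channel. Let $E$ and $g$ be as above and let $\omega\geq I$ be bounded. There is $f\in\F$ such that $d(f)=\Delta(\xi)-\beta(E)\Tr\rho\ln\omega$ and
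\begin{gather}
f(it)=\Tr\rho^{1-it}\omega^{g(it)}\sigma^{it}\Phi^*(\hat\sigma^{-it}\hat\rho^{it})\quad\text{for all }t,\label{f-left}\\
|f(\hf+it)|^2\leq\Tr\rho\,\big(\Tr\rho+1_E(t)\Tr\tau^t(\xi)(\omega-I)\big)\quad\text{for a.e. }t.\label{f-right}
\end{gather}
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be spectral projectors of $\rho$ and $\hat\sigma$ corresponding to finite sets of positive eigenvalues. Put
$$
Y_Q(z)=\sigma^z\Phi^*(Q\hat\sigma^{-z}\hat\rho^z),\qquad f_{P,Q}(z)=\Tr P\rho^{1-z}\omega^{g(z)}Y_Q(z).
$$
The powers $\sigma^z$ and $\hat\rho^z$ are norm analytic for $\re z>0$ and strongly continuous, together with their adjoints, for $\re z\geq0$. Since $P$ and $Q$ have finite rank, $f_{P,Q}$ is bounded and analytic in $S$ and continuous on $S\cup i\R$.

The Cauchy--Schwarz inequality and the second inequality in (\ref{schwarz}) give
\begin{equation}\label{left-b}
|f_{P,Q}(it)|^2\leq\|P\rho^{1/2}\|_2^2\,\|\Phi^*(Q\hat\sigma^{-it}\hat\rho^{it})\rho^{1/2}\|_2^2\leq\Tr P\rho\,\Tr Q\hat\rho .
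\end{equation}
Inside the strip, $|f_{P,Q}(z)|\leq\|P\rho^{1-z}\|_2\,\|\omega^{\re g(z)}Y_Q(z)P\|_2$. For $z=\hf+it$ the first inequality in (\ref{schwarz}) shows that $Y_Q(z)Y_Q(z)^*\leq R^t_{\sigma,\Phi}(Q\hat\rho Q)$. Letting $\re z\uparrow\hf$ and using (\ref{g}), we obtain
\begin{equation}\label{right-b}
|f_{P,Q}(\hf+it)|^2\leq\Tr P\rho\;\Tr\big[\omega^{1_E(t)}R^t_{\sigma,\Phi}(Q\hat\rho Q)\big]\quad\text{for a.e. }t .
\end{equation}
By (\ref{left-b}), (\ref{right-b}) and the Poisson representation,
\begin{equation}\label{all-b}
|f_{P,Q}(z)|^2\leq\|\omega\|\Tr P\rho\,\Tr Q\hat\rho,\qquad z\in S\cup i\R .
\end{equation}

Let $P_m$ and $Q_m$ be the spectral projectors of $\rho$ and $\hat\sigma$ for $[1/m,+\infty)$. For $l>m$,
$$
f_{P_l,Q_l}-f_{P_m,Q_m}=f_{P_l-P_m,Q_l}+f_{P_m,Q_l-Q_m}.
$$
So, by (\ref{all-b}), the functions $f_{P_m,Q_m}$ converge uniformly on $S\cup i\R$ to a bounded continuous function $f$, analytic in $S$. By normality of $\Phi^*$ it satisfies (\ref{f-left}). In particular, $|f(it)|\leq\Tr\rho=f(0)$. Since $Q_m\hat\rho Q_m\to\hat\rho$, (\ref{right-b}) implies (\ref{f-right}).

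It remains to expand $f(it)$ at zero. Say that a family of contractions $A_t$ has \emph{slope} $\alpha\in\R$ if $\Tr\rho A_t=\Tr\rho+i\alpha t+o(t)$. In this case both $\|\rho^{1/2}(I-A_t)\|_2^2$ and $\|(I-A_t)\rho^{1/2}\|_2^2$ are at most $2\re\Tr\rho(I-A_t)=o(t)$. Hence $\Tr\rho(I-A_t)(I-B_t)=o(t)$ for any two such families, which means that slopes add under multiplication.

Let $U_t$ be the unitary operator equal to $\rho^{it}$ on $\supp\rho$ and to the identity on $\ker\rho$. Then $f(it)=\Tr\rho A_tB_tC_t$ with the contractions
$$
A_t=U_t^*\omega^{g(it)}U_t,\qquad B_t=U_t^*\sigma^{it},\qquad C_t=\Phi^*(\hat\sigma^{-it}\hat\rho^{it}).
$$
By (\ref{g}), the slope of $A_t$ is $\beta(E)\Tr\rho\ln\omega$. In the notation of (\ref{D-def}),
$$
\Tr\rho B_t=\sum_{j,k}\lambda_j|\langle\varphi_j|\chi_k\rangle|^2e^{-it\ln(\lambda_j/\nu_k)}.
$$
This series can be differentiated termwise, since the series in (\ref{D-def}) converges absolutely. So the slope of $B_t$ is $-D(\rho\|\sigma)+\Tr\sigma-\Tr\rho$ (this is Petz's formula for the relative entropy as the derivative of a cocycle, see \cite{OP}). In the same way, the equality $\Tr\rho C_t=\Tr\hat\rho^{1+it}\hat\sigma^{-it}$ shows that the slope of $C_t$ is $D(\hat\rho\|\hat\sigma)-\Tr\sigma+\Tr\rho$. Adding the three slopes, we get $f\in\F$ and the stated value of $d(f)$.
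\end{proof}

\section{Optimality of the coefficient}

Put $\bar\kappa(\mu)=\beta(\supp\mu)$ if the closed support of $\mu$ is compact, and $\bar\kappa(\mu)=1$ otherwise. Clearly, $\kappa(\mu)\leq\bar\kappa(\mu)$. The two numbers coincide for measures with an everywhere positive density, for uniform distributions on intervals and for point masses.

\begin{theorem}\label{sharp}
Let $\mu$ be any Borel probability measure on $\R$. Let $\dim\H_B=\infty$, $\H_A=\H_B\otimes\mathbb{C}^2$, and let $\Phi$ be the partial trace over $\mathbb{C}^2$.

{\rm A)} For any $c>\kappa(\mu)$ there are states $\rho_n\to\rho_0$ and $\sigma_n\to\sigma_0=\rho_0$ such that the triples $\xi_n=(\rho_n,\sigma_n,\Phi)$ lie in $\X$ and
\begin{equation}\label{fail}
\limsup_{n\to\infty}\big(\Delta(\xi_n)-c\,\Gamma_\mu(\xi_n)\big)<0=\Delta(\xi_0)-c\,\Gamma_\mu(\xi_0).
\end{equation}

{\rm B)} If $c>\bar\kappa(\mu)$, these states can be chosen so that inequality (\ref{jump}) with $\Phi_n=\Phi$ and with $c$ in place of $\kappa(\mu)$ is false.
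\end{theorem}

\begin{proof}
A) Remove from $\{t:p_\mu(t)=0\}$ a Lebesgue null set carrying the singular part of $\mu$. What remains is a $\mu$-null set of $\beta$-measure $1-\kappa(\mu)$. By inner regularity there are a compact set $Z$ (possibly empty) and $\varepsilon\in(0,1)$ such that
\begin{equation}\label{Z}
\mu(Z)=0,\qquad1-\beta(Z)+2\varepsilon<c .
\end{equation}
Take a unit vector $\varphi\in\H_B$ and put $\rho_0=\sigma_0=|\varphi\rangle\langle\varphi|\otimes|0\rangle\langle0|$. Let $\rho^{(n)}$ and $\sigma^{(n)}$ be the states given by Lemma \ref{example} below for $k=n$, with the space $\K$ embedded in the orthogonal complement of $\varphi$. Put
$$
\rho_n=(1-\tfrac1n)\rho_0+\tfrac1n\rho^{(n)},\qquad\sigma_n=(1-\tfrac1n)\sigma_0+\tfrac1n\sigma^{(n)}.
$$
The two summands are orthogonal at the input and at the output. So the rotated Petz maps act on them separately, and the first summand is recovered exactly. Hence $D(\rho_n\|\sigma_n)$, $\Delta(\xi_n)$ and $\Gamma_\mu(\xi_n)$ are $1/n$ times the same quantities for $(\rho^{(n)},\sigma^{(n)},\Phi)$. Now (\ref{fail}) follows from Lemma \ref{example} and (\ref{Z}).

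B) If $c>\bar\kappa(\mu)$, we can satisfy (\ref{Z}) with $Z$ disjoint from $\supp\mu$ when this support is compact, and with $Z=\emptyset$ otherwise. By the last claim of Lemma \ref{example}, the numbers $D(\rho_n\|\sigma_n)$ are then bounded. So (\ref{fail}) implies
$$
\limsup_{n\to\infty}\big(D(\hat\rho_n\|\hat\sigma_n)+c\,\Gamma_\mu(\xi_n)\big)>\limsup_{n\to\infty}D(\rho_n\|\sigma_n),
$$
while all the terms vanish for $n=0$.
\end{proof}

\begin{lemma}\label{example}
Let $Z\subset\R$ be compact, $\mu(Z)=0$ and $\varepsilon\in(0,1)$. For each integer $k\geq1$ there are a finite-dimensional space $\K$ and states $\rho,\sigma$ on $\K\otimes\mathbb{C}^2$ with $D(\rho\|\sigma)<+\infty$ such that
$$
\Delta(\rho,\sigma,\Phi)\leq k(1-\beta(Z)+2\varepsilon)+3,\qquad\Gamma_\mu(\rho,\sigma,\Phi)\geq k-2,
$$
where $\Phi$ is the partial trace over $\mathbb{C}^2$. If $Z=\emptyset$, or if $\supp\mu$ is compact and disjoint from $Z$, the states can be chosen so that $D(\rho\|\sigma)=O(k)$ as $k\to\infty$.
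\end{lemma}

\begin{proof}
\emph{Step 1: a trigonometric polynomial.} The closed set $Z_T=Z+T\mathbb{Z}$ satisfies $\mu(Z_T)\to0$ as $T\to\infty$. So we can choose $T>0$ and then $\delta>0$ such that
$$
\mu(U)\leq e^{-k},\qquad U\doteq\{t:\dist(t,Z_T)\leq2\delta\}
$$
(the distance to the empty set is $+\infty$). Let $h=2\pi/T$. By the Weierstrass theorem there is a real trigonometric polynomial $\theta(t)=\sum_{|j|\leq m}\theta_je^{ihjt}$ such that
$$
0\leq\theta(t)-\min\{1,\dist(t,Z_T)/\delta\}\leq\varepsilon,\qquad t\in\R .
$$
In particular, $\theta\geq0$ and $\theta_0\geq0$. The continuous function $b(y)=\int\theta(y+t)\beta(dt)$ satisfies $0\leq b\leq2$ and $b(0)\leq1-\beta(Z)+\varepsilon$. Choose $0<\eta\leq\min\{\delta,T/4\}$ such that $b(y)\leq1-\beta(Z)+2\varepsilon$ for $|y|\leq\eta$.

For $z\in\mathbb{C}$ define the $T$-periodic function
$$
a_z(y)=\theta_0z+\sum_{0<|j|\leq m}\frac{\theta_j\,e^{hj(z+iy)}}{2\sinh(hj/2)} .
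$$
Using $\theta_{-j}=\bar\theta_j$ and $\int e^{ist}\beta(dt)=(s/2)/\sinh(s/2)$, we find
\begin{equation}\label{symbol}
\re a_0(y)=0,\qquad\re a_{1/2+it}(y)=\hf\theta(t+y),\qquad\partial_za_z(y)\big|_{z=0}=b(y).
\end{equation}

\emph{Step 2: the space and the vector.} Consider $L^2([-T/2,T/2],dy/T)$ with the orthonormal basis $e_j(y)=e^{ihjy}$. Let $\psi$ be the unit vector proportional to $(1+\cos hy)^l$, where $l$ is the least positive integer for which the second inequality in
\begin{equation}\label{conc}
\int_{\eta<|y|\leq T/2}|\psi(y)|^2\frac{dy}{T}\leq\frac T\eta\left(\frac{1+\cos h\eta}{1+\cos(h\eta/2)}\right)^{2l}\leq e^{-k}
\end{equation}
holds. Let $\Lambda<+\infty$ be the supremum of $|a_z(y)-\theta_0z|$ over $y\in\R$ and $0\leq\re z\leq\hf$. Put
$$
J=\lceil(e\Lambda+1)k\rceil+1,\qquad L=l+mJ,\qquad\K=\operatorname{span}\{e_j:|j|\leq L\}.
$$
Let $G_z$ be the compression to $\K$ of the operator of multiplication by $a_z$. Since $\psi$ has degree $l$, we have $(G_z-\theta_0z)^j\psi=(a_z-\theta_0z)^j\psi$ for $j\leq J$. Comparing the exponential series, we get
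\begin{equation}\label{trunc}
\|e^{-sG_z}\psi-e^{-sa_z}\psi\|\leq2\sum_{j>J}\frac{(k\Lambda)^j}{j!}\leq2e^{ek\Lambda-J}\leq e^{-k}
\end{equation}
for $0\leq s\leq k$ and $0\leq\re z\leq\hf$.

\emph{Step 3: the states.} Define $H$ on $\K$ by $He_j=hj\,e_j$. Then
\begin{equation}\label{conj}
G_z=\theta_0z+e^{zH}G_0e^{-zH}.
\end{equation}
By (\ref{symbol}), $G_0$ is skew-Hermitian, so $W=e^{-kG_0}$ is unitary. Put
$$
\hat\sigma=e^H/\Tr e^H,\qquad\sigma'=e^{-k\theta_0}W^*\hat\sigma W .
$$
It follows from (\ref{conj}) that
\begin{equation}\label{cocycle}
(\sigma')^z\hat\sigma^{-z}=W^*e^{-kG_z}.
\end{equation}
If $\re z=\hf$, then $G_z+G_z^*\geq0$ by (\ref{symbol}), so the operator (\ref{cocycle}) is a contraction. For $z=\hf$ this means that $\sigma'\leq\hat\sigma$. Thus
$$
\rho=|\psi\rangle\langle\psi|\otimes|0\rangle\langle0|,\qquad
\sigma=\sigma'\otimes|0\rangle\langle0|+(\hat\sigma-\sigma')\otimes|1\rangle\langle1|
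$$
are states, $\Phi(\sigma)=\hat\sigma$ and $D(\rho\|\sigma)=-\langle\psi|\ln\sigma'|\psi\rangle<+\infty$.

\emph{Step 4: the disturbance.} Let $\psi_s=e^{-sG_0}\psi$. Differentiating (\ref{conj}) at $z=0$, we see that $\theta_0+[H,G_0]$ is the compression of the multiplication by $b$. Hence
\begin{align*}
\Delta(\rho,\sigma,\Phi)&=\langle\psi|\ln\hat\sigma-\ln\sigma'|\psi\rangle
=k\theta_0+\langle\psi|H|\psi\rangle-\langle\psi_k|H|\psi_k\rangle\\
&=\int_0^k\langle\psi_s|b\,\psi_s\rangle\,ds .
\end{align*}
Since $|e^{-sa_0}|=1$ and $0\leq b\leq2$, (\ref{trunc}) and (\ref{conc}) imply
$$
\langle\psi_s|b\,\psi_s\rangle\leq\langle\psi|b\,\psi\rangle+4e^{-k}\leq1-\beta(Z)+2\varepsilon+6e^{-k}.
$$
As $6ke^{-k}<3$, the bound for $\Delta$ follows.

\emph{Step 5: the recovery term.} Let $\xi=(\rho,\sigma,\Phi)$, $\Pi=I\otimes|0\rangle\langle0|$ and $z=\hf+it$. By (\ref{cocycle}),
$$
\Tr\Pi\,\tau^t(\xi)=\|(\sigma')^z\hat\sigma^{-z}\psi\|^2=\|e^{-kG_z}\psi\|^2\leq1 .
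$$
If $t\notin U$, then $\theta(t+y)\geq1$ for $|y|\leq\eta$. So $\|e^{-ka_z}\psi\|^2\leq2e^{-k}$ by (\ref{symbol}) and (\ref{conc}), and (\ref{trunc}) gives
$$
\Tr\Pi\,\tau^t(\xi)\leq(\sqrt2\,e^{-k/2}+e^{-k})^2\leq6e^{-k}.
$$
Therefore $\Tr\Pi\,\tau^\mu(\xi)\leq6e^{-k}+\mu(U)\leq7e^{-k}$, whereas $\Tr\Pi\rho=1$. Monotonicity of the relative entropy under the measurement $\{\Pi,I-\Pi\}$ yields $\Gamma_\mu(\xi)\geq k-\ln7\geq k-2$.

Finally, under either of the additional assumptions we can choose $T$ and $\delta$ independent of $k$ with $\mu(U)=0$. Then $\theta$, $\eta$ and $\Lambda$ do not depend on $k$, so $l$, $J$ and $L$ are $O(k)$. Hence
$$
D(\rho\|\sigma)\leq\Delta(\xi)+\|\ln\hat\sigma\|\leq\Delta(\xi)+2hL+\ln(2L+1)=O(k).
$$
This proves the last claim.
\end{proof}

\end{document}
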